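# A Short Proof of Extremality for Group Inequalities from Approximate Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller, Li and Richard gave fourteen sets of conditions under which functions obtained by approximate lifting are extreme for the one-row infinite group problem. We give a short, self-contained proof of their theorem, for all parameters that satisfy these conditions and lie in the ranges where they define the functions. Validity reduces to at most three inequalities per function. Extremality follows in all fourteen cases from one criterion, which uses a doubling relation on an interval and another at a point. The proof needs no enumeration of polytopes and no systems of equations for unknown slopes, and it relies on no earlier theorem about group problems.

## 1 Introduction

Valid functions for the infinite group problem of Gomory and Johnson [3, 4] turn a row of a simplex tableau into a cutting plane. The extreme functions are the ones that cannot be obtained by averaging others. Even for an explicit piecewise linear function, a proof of extremality can be long: one must check subadditivity and then exclude every perturbation, including the discontinuous ones.

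Using the approximate lifting scheme of [10], Miller, Li and Richard [9] constructed the $\mathrm{CPL}_3^=$-extreme functions. Their main result for the infinite group problem, Theorem 24 of the 2006 preprint, lists fourteen cases in which these functions are extreme. In their proof, validity comes from a study of a parametric polytope in 53 cases. Eight of the fourteen cases then follow from the Two-Slope Theorem [4]. The other six use a theorem of Johnson [6], a continuity result of Dey et al. [2], the Interval Lemma [5], and separate systems of linear equations for the slopes.

Köppe and Zhou [8] later examined these functions with computer-generated proofs and reported mistakes in the journal version of [9]. The closest short proof by hand that we know is their Theorem 4.1 in [7]. It covers a three-slope family from [2] that contains two of the fourteen cases. It uses a two-dimensional form of the Interval Lemma and leaves the check of subadditivity to the reader.

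In this paper, we prove all fourteen cases, including validity, from the definitions. In Section 2, we reduce validity to a test at a few points. In Section 3, we sort the functions into five families and apply this test. In Section 4, we prove an extremality criterion and deduce the theorem (Theorem 8). Section 5 contains closing remarks.

Several ingredients are known, and we prove them in the short forms that we need. Lemma 2 is a version of the subadditivity test of Gomory and Johnson [5]. Lemma 6 is the classical fact that bounded solutions of Jensen's equation are affine, and it serves in place of the Interval Lemma. The inheritance of tight relations and the transport of slopes away from the origin are standard steps [1, 4]. Doubling relations at breakpoints already occur among the equations solved in [7, 9].

Our contribution is the common criterion, together with the grouping of the cases. The idea is to subtract from a perturbation a suitable multiple of the *nonperiodic* lifting function. What remains can vary only where the function has its third slope, and one doubling relation forces it to vanish.

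## 2 Valid inequalities from lifting functions

Let $I=\mathbb R/\mathbb Z$, and regard functions on $I$ as periodic functions on $\mathbb R$. Fix a right-hand side $r\in(0,1)$, denoted $r_0$ in [9]. A *solution* of the infinite group problem $PI(I,r)$ is a finite list $x_1,\dots,x_n$, with repetitions allowed, whose sum is $r$ modulo 1.

A function $g:I\to\mathbb R_+$ is *valid* if $g(0)=0$, $g(r)=1$, and $\sum_i g(x_i)\ge1$ for every solution. A valid function $f$ is *extreme* if $f=\alpha g+(1-\alpha)h$, with $g,h$ valid and $0<\alpha<1$, forces $g=h=f$.

**Definition 1** *A lifting function is a continuous piecewise linear function $\phi:\mathbb R\to\mathbb R$, with finitely many pieces in $[0,1]$, such that*

$$\phi=0\ \text{ on }[0,r],\qquad \phi(x+1)=\phi(x)+1,\qquad \phi(x)+\phi(r-x)=0. \tag{1}$$

*Its group representation is $f(x)=(x-\phi(x))/r$. We call $\phi$ superadditive if $\phi(x)+\phi(y)\le\phi(x+y)$ for all $x,y$, and we call a pair $(x,y)$ tight if equality holds.* □

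By (1), $f$ is periodic, $f(0)=0$, $f(r)=1$, and $f(x)+f(r-x)=1$. A pair is tight exactly when $f(x)+f(y)=f(x+y)$.

If $\phi$ is superadditive, then $f$ is valid. Indeed, $f$ is then subadditive, so $\sum_i f(x_i)\ge f(r)=1$ for every solution. Also $f\ge0$, since a negative minimum at $x$ would give $f(2x)\le2f(x)<f(x)$.

**Lemma 2** *Let $\phi$ be a lifting function and let $P\subset\mathbb R$ be a finite set containing $0$. Assume that $\phi$ is convex between any two consecutive points of $P+\mathbb Z$. If $\phi(x)+\phi(y)\le\phi(x+y)$ for all nonzero $x,y\in P$, then $\phi$ is superadditive.*

**Proof** By (1), we must show that $T=\phi(x_1)+\phi(x_2)+\phi(x_3)\le0$ whenever $x_1+x_2+x_3=r$. The hypothesis and (1) give this when two of the coordinates lie in $P+\mathbb Z$.

Otherwise two coordinates, say $x_1$ and $x_2$, lie outside $P+\mathbb Z$. Replace them by $x_1+t$ and $x_2-t$, and let $t$ move from $0$ in each direction until one of them reaches $P+\mathbb Z$. On the resulting interval $T$ is convex in $t$, so at one of the two ends it is at least its initial value. We have thus put one more coordinate in $P+\mathbb Z$ without decreasing $T$. At most two such moves complete the proof. □

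## 3 $\mathrm{CPL}_3^=$ functions and their validity

### 3.1 The fourteen cases

From now on $z>0$ and $r+4z\le1$, as in [9], where $z$ is denoted $z_1$.

**Definition 3** *The $\mathrm{CPL}_3^=$ function with parameters $(\theta_1,\theta_2)$ is the lifting function that interpolates linearly between the following values.*

| $x$ | $0$ | $r$ | $r+z$ | $r+2z$ | $1-2z$ | $1-z$ | $1$ |
|---|---|---|---|---|---|---|---|
| $\phi(x)$ | $0$ | $0$ | $\theta_1$ | $\theta_1+\theta_2$ | $1-\theta_1-\theta_2$ | $1-\theta_1$ | $1$ |

*The six closed intervals between these points are $J_1,\dots,J_6$. If $J_4$ is a single point, we require $\theta_1+\theta_2=\frac12$.* □

Table 1 combines the formulas and conditions in Table 2 and Theorem 24 of [9]. Its last column refers to Section 3.2.

| Case | $\theta_1$ | $\theta_2$ | Conditions | Family |
|---|---|---|---|---|
| (a) | $\frac{z}{1-r}$ | $\frac{z}{1-r}$ | none | A |
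| (b) | $\frac{r+2z}{2+2r}$ | $\frac{r+2z}{2+2r}$ | $3r+8z\le1$ | B |
| (c) | $\frac{r+z}{1+r}$ | $\frac{z}{1+r}$ | $3r+4z\le1$ | B |
| (d) | $\frac{r+2z}{2-2r}$ | $\frac{2z-r}{2-2r}$ | $r=2z,\ r+8z\le1$ | D |
| (f) | $\frac{4z^2+6rz+r^2-r-z}{r^2+8rz+4z-1}$ | $\frac{z(2r+4z-1)}{r^2+8rz+4z-1}$ | $r\le z,\ r+5z=1$ | E |
| (g) | $\frac{z}{1-3r}$ | $\frac{z-r}{1-3r}$ | $r<z,\ 2r+4z=1$ | E |
| (h) | $\frac14$ | $\frac14$ | $1<2r+4z$ | A |
| (k) | $\frac13$ | $0$ | $z\le r\le2z,\ r+5z=1$ | C |
| (l) | $\frac{z}{1-2r}$ | $\frac{2z-r}{2-4r}$ | $r=2z,\ 6z\le1<7z$ | C |
| (n) | $\frac{2z}{1-r}$ | $0$ | $r>2z,\ r+8z\le1$ | D |
| (o) | $\frac{z}{1-2r}$ | $\frac{1-2r-2z}{2-4r}$ | $r\ge2z,\ 2r+2z=1$ | A |
| (p) | $\frac{z}{1-2r}$ | $0$ | $r>2z,\ 2r+2z=1$ | A |
| (q) | $\frac{z}{1-r-2z}$ | $0$ | $r>2z,\ 1<r+5z$ | C |
| (r) | $\frac12$ | $0$ | $r>2z,\ 1\le2r+2z$ | A |

Table 1: The fourteen cases, with $0<r<1$, $z>0$ and $r+4z\le1$ throughout

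Case (a) gives the Gomory mixed integer cut, which does not depend on $z$. The wider range of $z$ printed for this case in [9] therefore adds no functions.

In case (k), the bound $z\le r$ is not printed in Theorem 24 of [9], but it is part of the range on which Table 2 of [9] defines the function. It cannot be dropped. If $r<z$, the solution $r+z,\,-2z,\,z$ has $f$-value $1-\phi(z)/r<1$, so $f$ is not even valid.

### 3.2 Five families

In each family, $\sigma>0$ denotes the slope of $\phi$ immediately to the left of $0$.

In Families A and B, the function $\phi$ is affine on each of $[0,r]$, $[r,r+w]$, $[r+w,1-w]$ and $[1-w,1]$ for some $w>0$. Its slope on the second and fourth intervals is $\sigma$.

- **Family A.** Here $\phi=\frac12$ on $[r+w,1-w]$ and $r+2w\le1\le2r+2w$. Take $w=(1-r)/2$ in (a), $w=2z$ in (h), and $w=z$ in (o), (p) and (r).
- **Family B.** Here $\phi(x)=x/(1+r)$ on $[r+w,1-w]$ and $3r+4w\le1$. Thus $\sigma=\frac{r+w}{w(1+r)}>\frac1{1+r}$. Take $w=2z$ in (b) and $w=z$ in (c).

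In Families C, D and E, the slopes on $J_1,\dots,J_6$ are $0,\sigma,\tau,\rho,\tau,\sigma$, as listed in Table 2. One checks the table from $\theta_1=\sigma z$, $\theta_2=\tau z$ and $2z(\sigma+\tau)+\rho(1-r-4z)=1$. For (f), substituting $r=1-5z$ turns the two numerators in Table 1 into $-z^2$ and $z(r-z)$, and the denominator into $-z(1-3r)$. Hence (f) has the same formulas as (g).

| Family | $\sigma$ | $\tau$ | $\rho$ | Parameters satisfy |
|---|---|---|---|---|
| C | $\frac1{1-r-2z}$ | $0$ | $\sigma$ | $1\le r+5z$, and $r\ge2z$ except in (k) |
| D | $\frac2{1-r}$ | $0$ | $\sigma/2$ | $r+8z\le1,\ r\ge2z$ |
| E | $\frac1{1-3r}$ | $\sigma(1-r/z)$ | $\sigma$ | $2r+4z\le1\le r+5z,\ r\le z$ |

Table 2: Slopes in Families C, D and E

All five families are nondecreasing. Families B and D also share the following property.

**Lemma 4** *In Family B, let $M=[r+w,1-w]$. In Family D, let $M=J_4-1=[r+2z-1,-2z]$. Let $c$ be the endpoint of $M$ nearest to $0$, and let $\mu$ be the midpoint of $M$. Then $\phi(x)/x$ is constant on $M$, and $2c$ lies between $c$ and $\mu$. In particular, $\phi(2c)=2\phi(c)$.*

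**Proof** In Family B, $\phi(x)=x/(1+r)$ on $M$, and $2(r+w)\le(1+r)/2$ is the condition $3r+4w\le1$. In Family D, $\phi(x)=x/(1-r)$ on $M$, and $-4z\ge(r-1)/2$ is the condition $r+8z\le1$. □

### 3.3 Superadditivity

**Proposition 5** *Every function in Table 1 is superadditive. In Family E, moreover, $\phi(2u)=2\phi(u)$ and $\phi(2v)=2\phi(v)$ for $u=r+z$ and $v=-2z$.*

**Proof** In Families A and B, put $u=r+w$. The function is convex on $[0,u]$ and on $[u,1]$, so by Lemma 2 we need only $\phi(2u)\ge2\phi(u)$. In Family A we have $2u\ge1$, hence $\phi(2u)\ge1=2\phi(u)$. In Family B, Lemma 4 gives equality.

In Families C, D and E, put $u=r+z$ and $v=-2z$, so that $\phi(u)=\theta_1$ and $\phi(v)=-\theta_1-\theta_2$. The function is convex on $J_1\cup J_2$, $J_3\cup J_4$ and $J_5\cup J_6$. Lemma 2 with $P=\{0,u,v\}$ leaves three pairs to check.

1. *The pair $(v,v)$ is tight.* By (1), $\phi(2v)=-\phi(r+4z)$, so this claim is equivalent to
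$$\phi(r+4z)=2(\theta_1+\theta_2). \tag{2}$$
In Family D, the claim is Lemma 4. In Families C and E, the interval $[r+4z,1]\subseteq J_6$ has the same length and slope as $J_4$. Over it, $\phi$ therefore rises by $1-2(\theta_1+\theta_2)$, which gives (2).

2. *The pair $(u,v)$ is tight.* We need $\phi(r-z)=-\theta_2$. In Families C and D, $r-z\in J_1$ and both sides vanish. In Family E, $r-z\in[-z,0]$ and both sides equal $\sigma(r-z)$.

3. *The pair $(u,u)$ satisfies $\phi(2u)\ge2\theta_1$.* If $r\ge2z$, then $\theta_2=0$ and $2u\ge r+4z$, so this follows from (2). In (k), $2u\ge r+3z=1-2z$, so $\phi(2u)\ge\frac23=2\theta_1$. In Family E, $2u\in J_4$ and $\phi(2u)=\theta_1+\theta_2+\sigma r=2\theta_1$. □

## 4 Extreme inequalities for the infinite group problem

### 4.1 A doubling criterion

Fix a lifting function $\phi$. We say that $\delta:\mathbb R\to\mathbb R$ *respects* $\phi$ if $\delta(x)+\delta(y)=\delta(x+y)$ for every tight pair $(x,y)$. Such functions form a vector space that contains $\phi$.

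A *doubling interval* is a compact interval $W$ of positive length on which $\phi$ is affine and satisfies $\phi(x)=2\phi(x/2)$.

**Lemma 6** *A bounded function $\delta$ that respects $\phi$ is affine on every doubling interval $W$.*

**Proof** For $x,y\in W$ we have $\phi(\frac x2)+\phi(\frac y2)=\frac12(\phi(x)+\phi(y))=\phi(\frac{x+y}2)$. Hence $\delta(\frac x2)+\delta(\frac y2)=\delta(\frac{x+y}2)$. Taking $y=x$ gives $\delta(\frac x2)=\frac12\delta(x)$, and so

$$\delta\Big(\frac{x+y}2\Big)=\frac{\delta(x)+\delta(y)}2\qquad(x,y\in W).$$

Let $e$ be $\delta$ minus the affine function that agrees with $\delta$ at the endpoints of $W$. Then $e$ satisfies the same equation. Every point of $W$ is the midpoint of its nearest endpoint and some point of $W$. Therefore $\sup_W|e|\le\frac12\sup_W|e|$, and $e=0$ on $W$. □

**Proposition 7** *Let $\phi$ be a superadditive lifting function with $\phi(x)=\sigma x$ on $[-\varepsilon,0]$, where $\sigma,\varepsilon>0$. Let $N$ be the union of the closed linear pieces of $\phi$ whose slope is neither $0$ nor $\sigma$. The group representation $f$ is extreme if $N$ is empty, or if both of the following conditions hold.*

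*(i) $N=\big(W\cup(r-W)\big)+\mathbb Z$ for some doubling interval $W$.*

*(ii) There is a point $c$ with $\phi(2c)=2\phi(c)$ such that $N$ misses the open segment between $0$ and $c$, but meets the open segment between $c$ and $2c$.*

**Proof** We saw in Section 2 that $f$ is valid. Let $f=\alpha g+(1-\alpha)h$ with $g,h$ valid and $0<\alpha<1$. Put $\delta=g-f$. This function is periodic, vanishes at $0$ and $r$, and is bounded because $0\le g\le f/\alpha$.

If $(x,y)$ is tight, the two solutions

$$x,\ y,\ r-x-y\qquad\text{and}\qquad x+y,\ r-x-y$$

have $f$-value 1. Their $g$-values and $h$-values are at least 1, so they all equal 1. Subtracting the two $g$-values gives $g(x)+g(y)=g(x+y)$. Thus $\delta$ respects $\phi$.

Both $[0,r]$ and $[-\varepsilon,0]$ are doubling intervals. By Lemma 6, $\delta$ vanishes on the first and is linear on the second. Hence, for some $\lambda\in\mathbb R$, the function

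$$\psi=\delta-\lambda\phi$$

vanishes on $[-\varepsilon,r]$. It also respects $\phi$. We show that $\psi=0$.

If $\phi$ has slope $0$ on $[x,x+t]$ with $0<t\le r$, then $(x,t)$ is tight, so $\psi(x+t)=\psi(x)$. If $\phi$ has slope $\sigma$ on $[x-t,x]$ with $0<t\le\varepsilon$, then $(x,-t)$ is tight, so $\psi(x-t)=\psi(x)$. Thus $\psi$ is constant on each closed piece of slope $0$ or $\sigma$. If $N$ is empty, this gives $\psi=0$.

Otherwise, Lemma 6 shows that $\delta$, and hence $\psi$, is affine on $W$. Let $\gamma$ be the slope of $\psi$ there. The pairs $(x,r-x)$ and $(x,1)$ are always tight, so $\psi(r-x)=-\psi(x)$ and $\psi(x+1)=\psi(x)+\psi(1)$. By (i), $\psi$ is therefore continuous and piecewise linear, with slope $\gamma$ on $N$ and slope $0$ elsewhere. By (ii), $\psi(c)=0$ and $|\psi(2c)|=|\gamma|\ell$, where $\ell>0$ is the length of the part of $N$ between $c$ and $2c$. Since $(c,c)$ is tight, $\psi(2c)=2\psi(c)=0$. Hence $\gamma=0$, and again $\psi=0$.

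We conclude that $\delta=\lambda\phi$. Since $\delta(1)=0$ and $\phi(1)=1$, we get $\lambda=0$. Thus $g=f$, and so $h=f$. □

### 4.2 Extremality in the fourteen cases

**Theorem 8** (Miller, Li and Richard [9]) *Let $0<r<1$, $z>0$ and $r+4z\le1$. For each row of Table 1 whose conditions hold, the group representation of the corresponding $\mathrm{CPL}_3^=$ function is extreme for $PI(I,r)$.*

**Proof** By Proposition 5, $\phi$ is superadditive. We apply Proposition 7.

*Families A and C, and Family E with $r=z$.* The only slopes are $0$ and $\sigma$, so $N$ is empty.

*Families B and D.* In the notation of Lemma 4, $N=M+\mathbb Z$. Let $W$ be the closed half of $M$ farther from $0$. Since $2c$ lies between $c$ and $\mu$, we have $W/2\subseteq M$. As $\phi(x)/x$ is constant on $M$, it follows that $W$ is a doubling interval. The other half of $M$ is $2\mu-W$, and $2\mu=r\pm1$. This proves (i). The endpoint $c$ satisfies (ii).

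*Family E with $r<z$.* Here $N=(J_3\cup J_5)+\mathbb Z$ and $J_5=1+r-J_3$. Let $u=r+z$ and $v=-2z$. By Proposition 5, the point $c=u$ satisfies (ii). For (i), take

$$
\begin{aligned}
&\text{in (g):}&W&=J_5=[2u,2u+z],& W/2&\subseteq J_3,\\
&\text{in (f):}&W&=J_3-1=[2v,2v+z],& W/2&\subseteq J_5-1.
\end{aligned}
$$

In both cases $\phi$ has slope $\tau$ on $W$ and on $W/2$, so $\phi(x)-2\phi(x/2)$ is constant on $W$. By Proposition 5, it vanishes at the left endpoint. Hence $W$ is a doubling interval, and (i) holds. □

## 5 Conclusion and future research directions

The fourteen cases follow from one test for validity and one criterion for extremality. The proof also explains the numerical conditions in the three-slope cases. In (b), (c), (d) and (n), they say that the outer half of the third-slope interval $M$ stays inside $M$ when it is scaled by $\frac12$. In (f) and (g), they say that doubling sends the left endpoint of one third-slope interval to that of the other, modulo 1.

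We have not treated the results of [9] on finite groups or on discontinuous functions, and we do not claim that the conditions in Table 1 are necessary. Proposition 7 places no bound on the number of pieces, so it may also be useful for $\mathrm{CPL}_n$ functions with $n>3$.

## References

[1] A. Basu, R. Hildebrand, and M. Köppe. Light on the infinite group relaxation. arXiv:1410.8584, 2014.

[2] S.S. Dey, J.-P.P. Richard, Y. Li, and L.A. Miller. On the extreme inequalities of infinite group problems. *Mathematical Programming*, 121:145–170, 2010.

[3] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra, I. *Mathematical Programming*, 3:23–85, 1972.

[4] R.E. Gomory and E.L. Johnson. Some continuous functions related to corner polyhedra, II. *Mathematical Programming*, 3:359–389, 1972.

[5] R.E. Gomory and E.L. Johnson. T-space and cutting planes. *Mathematical Programming*, 96:341–375, 2003.

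[6] E.L. Johnson. On the group problem for mixed integer programming. *Mathematical Programming Study*, 2:137–179, 1974.

[7] M. Köppe and Y. Zhou. An electronic compendium of extreme functions for the Gomory–Johnson infinite group problem. *Operations Research Letters*, 43:438–444, 2015. arXiv:1411.5121.

[8] M. Köppe and Y. Zhou. Toward computer-assisted discovery and automated proofs of cutting plane theorems. arXiv:1604.03649, 2016.

[9] L.A. Miller, Y. Li, and J.-P.P. Richard. New inequalities for finite and infinite group problems from approximate lifting. Preprint, May 17, 2006. Journal version: *Naval Research Logistics*, 55:172–191, 2008. Theorem and table numbers refer to the preprint.

[10] J.-P.P. Richard, Y. Li, and L.A. Miller. Valid inequalities for MIPs and group polyhedra from approximate liftings. *Mathematical Programming*, 118:253–277, 2009.
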